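\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[small,compact]{titlesec}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the optimality of grid cells in two and more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Grid cells fire near the vertices of a triangular lattice, and are thought to help an animal add up its own small displacements. Papadimitriou showed that on the circle, under correlated Gaussian noise and a bound on signal power, near-sinusoidal tuning curves maximize Fisher information. His extension to the plane assumes that noise and tuning are separable, optimizes two directions independently, and leaves the angle between them undetermined. We find the exact optimum of the joint problem in every dimension, without separability, under a parity condition that holds whenever the number of neurons is not a multiple of four. We then show that a bound on the error of treating the response as linear in the displacement determines the grid itself. Among all lattices of a given cell area and all twice continuously differentiable tuning curves, sensitivity is maximized only by three sinusoids at $120^\circ$ on the triangular lattice. In three dimensions the optimum has seven sinusoids and the face-centered cubic lattice. The densest lattice packing is the unique optimal lattice up to dimension seven, and is not optimal in dimension eight.

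\section{Introduction}
The places at which a grid cell fires form a triangular lattice \cite{Haft}, and there is by now much evidence that these cells serve {\em path integration}, the tracking of position by accumulating displacements \cite{DW}. Does the task explain the lattice?

Papadimitriou \cite{P} turned this question into an optimization problem. There are $N$ neurons whose tuning curves are shifts of one another. Their noise is Gaussian with covariance $C$, and the squares of their slopes add up to at most one. On the circle, he found that Fisher information is largest for a family of near-sinusoids drawn from the quietest eigenspace of $C$. In the plane he obtained a product of such curves, assuming that the noise factors, that the tuning curve factors, and that each direction is optimized on its own. He suggested that the triangular shape might come from an additional constraint, related to computing the displacement.

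We first remove the three assumptions. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $C$. On any $d$-dimensional torus, the largest Fisher information that can be guaranteed at every point and in every direction is exactly
$$\frac{1}{\lambda_2+\lambda_3+\dots+\lambda_{d+1}},$$
and similar formulas hold for the total variance and for the volume of the error ellipsoid (Theorem \ref{main}). We need one parity condition, which is automatic in one dimension and cannot be dropped in general. Limits on the firing rate, an obstacle in \cite{P}, turn out not to change the optimum.

But the formula does not involve the shape of the torus, so where does the triangle come from? Fisher information describes the linear part of the response to a displacement. Suppose that the remainder, for a step of length $r$, must be at most $\kappa r^2/2$ in units of the noise. We prove that on a torus of volume $V$ the sensitivity is then at most
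$$\gamma_d\,\kappa^2V^{2/d}/4\pi^2,$$
where $\gamma_d$ is Hermite's constant, and that this is attained for every $d\le7$ (Theorem \ref{grid}). In the plane, equality forces the lattice to be triangular {\em and} the tuning curve to be a sum of three sinusoids. This gives a precise and provable form to the suggestion in \cite{P}.

\paragraph{Related work:}
The separable planar problem was also studied in \cite{M}. Mathis, Stemmler and Herz \cite{MSH} related the Fisher information of a grid module to packing density, and so arrived at the triangular and face-centered cubic lattices; they assume radially symmetric firing fields, while we optimize the field together with the lattice. See \cite{WPB} for an argument from economy of neurons, \cite{Dor,Sor} for the role of nonnegative rates, and \cite{DW} for a recent survey. For plane waves under uncorrelated noise, Fisher information leads to tight frames \cite{AMF}, among them both the square and the triangular one. Gao et al.\ \cite{Gao} showed that three waves at $120^\circ$ preserve distances locally, and Sch{\o}yen et al.\ \cite{Sch} found that seven grid cells suffice for this.

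Closest to our Section 4 is the work of Xu et al.\ \cite{Xu}, who explain hexagonal patterns by the fact that the hexagonal flat torus departs from local isometry equally in all directions. The idea that curvature favors the hexagon is thus already present there. Equal curvature in all directions is, however, shared by many other codes, such as the flat tori built by Gromov \cite{Gr2} from spherical designs, which Petrunin \cite{Pet} proved to be the least curved tori in a ball. Fixing the volume in place of the ball is what gives us uniqueness, among arbitrary tuning curves and under correlated noise.

\section{The optimal sensitivity is set by $d$ eigenvalues}
Let $\Lambda$ be a lattice in $\R^d$, and let the terrain be the torus $T=\R^d/\Lambda$. The neurons are indexed by a subgroup $G\subset T$ of order $N\ge d+1$. A {\em tuning curve} is a $C^1$ function $f:T\to\R$, and the mean response of the population at $\theta$ is $F(\theta)=(f(\theta+g))_{g\in G}$. Writing $(S_hu)_g=u_{g+h}$, we have $F(\theta+h)=S_hF(\theta)$ for $h\in G$. We call such a map {\em equivariant}. Every equivariant map comes from a tuning curve, namely its coordinate at $g=0$.

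The noise is Gaussian, with a positive definite covariance $C$ that does not depend on $\theta$, and $C_{g,h}$ depends only on $g-h$. If $J(\theta)$ is the $N\times d$ Jacobian of $F$, the Fisher information matrix and the power constraint are
\begin{equation}\label{model}
I(\theta)=J(\theta)^TC^{-1}J(\theta),\qquad \tr J(\theta)^TJ(\theta)\le1\ \hbox{ for all }\theta.
\end{equation}
For $d=1$ this is the model of \cite{P}.

For positive numbers let $M_p(x_1,\dots,x_d)=(\frac1d\sum x_i^p)^{1/p}$, with $M_0$ the geometric mean and $M_{-\infty}$ the minimum. For a positive semidefinite matrix, $M_p$ is the mean of its eigenvalues, and is zero if the matrix is singular. Fix $-\infty\le p\le0$, and define the {\em sensitivity}
$$\sigma_p(f)=\min_\theta M_p(I(\theta)).$$
Through the Cram\'er--Rao bound, $p=-\infty$ corresponds to the variance in the worst direction, $p=-1$ to the total variance, and $p=0$ to the volume of the error ellipsoid. Put $q=p/(p-1)\in[0,1]$; in these three cases $q=1,\frac12,0$.

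The {\em wave vectors} are the $k\in\R^d$ with $k\cdot v\in2\pi\Z$ for all $v\in\Lambda$. Each defines a character $\chi_k(g)=e^{ik\cdot g}$ of $G$, which is an eigenvector of $C$ with an eigenvalue $\mu(k)=\mu(-k)$. Every character arises in this way, from a coset of a sublattice of finite index. Hence $\R^G$ is an orthogonal sum of {\em modes}, on each of which $C$ is scalar:
\begin{itemize}
\item the {\em constant line};
\item an {\em alternating line} for each nonconstant character with values $\pm1$;
\item a {\em plane} for each pair $\chi\ne\bar\chi$. We identify it isometrically with $\mathbb C$ by $z\mapsto\sqrt{2/N}\,\mathrm{Re}(z\chi)$, so that $S_h$ is multiplication by $\chi(h)$.
\end{itemize}
List the modes by increasing eigenvalue, breaking ties as we please, to obtain $\lambda_1\le\dots\le\lambda_N$; a plane contributes two consecutive terms. Our parity condition is:
\begin{itemize}
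\item[$(*)$] At most one of the first $d+1$ terms comes from an alternating line.
\end{itemize}
If $G$ is cyclic, or $N$ is not divisible by four, then there is at most one alternating line, and $(*)$ holds for every $C$.

We shall use a standard consequence of the Courant--Fischer theorem \cite{HJ}.

\begin{theorem}\label{inter} {\bf (Cauchy, Poincar\'e)}
Let $B$ be symmetric with eigenvalues $\beta_1\le\dots\le\beta_n$, and let $U$ be an $n\times r$ matrix with orthonormal columns. Then the $i$th smallest eigenvalue of $U^TBU$ lies between $\beta_i$ and $\beta_{i+n-r}$.
\end{theorem}

\paragraph{The upper bound.}
Let $B$ as above be positive definite, and let $A$ be an $n\times d$ matrix of rank $d$. By the singular value decomposition, $\tr A^TBA=\sum_i\tau_i\,u_i^TBu_i$, where $\tau_1\ge\dots\ge\tau_d$ are the eigenvalues of $A^TA$ and the $u_i$ are orthonormal. Theorem \ref{inter} gives $\sum_{i\le r}u_i^TBu_i\ge\sum_{i\le r}\beta_i$ for every $r\le d$. Summation by parts and the reverse H\"older inequality (the arithmetic--geometric mean inequality when $p=0$) now give
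\begin{equation}\label{holder}
\tr A^TBA\ \ge\ \sum_{i=1}^d\tau_i\beta_i\ \ge\ d\,M_p(A^TA)\,M_q(\beta_1,\dots,\beta_d).
\end{equation}

Let $u$ be an eigenvector of $C$ for $\lambda_1$. The function $u^TF$ has a maximum on $T$, and there $u^TJ=0$. Thus at this point the columns of $A=C^{-1/2}J$ lie in $u^\perp$, where $C$ has eigenvalues $\lambda_2,\dots,\lambda_N$. Moreover $A^TA=I$ and $\tr A^TCA\le1$. Either $I$ is singular here or (\ref{holder}) applies, and in both cases
\begin{equation}\label{upper}
\sigma_p(f)\le\frac1{d\,M_q(\lambda_2,\dots,\lambda_{d+1})}.
\end{equation}

To attain this bound we assume $(*)$, and fit the torus isometrically into $d+1$ quiet directions.

\paragraph{An immersion.}
Let $W$ be the sum of the modes that fall entirely within the first $d+1$ terms. If $\dim W=d+1$, put $Y=W$. Otherwise $\dim W=d$ and the next mode is a plane; in that case let $Y$ be the product of $W$ with the unit circle of this plane. Either way $Y$ is a $G$-invariant submanifold of $\R^G$ of dimension $d+1$, and {\em each of its tangent spaces has an orthonormal basis of eigenvectors of $C$ with eigenvalues $\lambda_1,\dots,\lambda_{d+1}$}. The same holds for every dilate $\epsilon Y$.

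We claim that there is a smooth equivariant immersion $X:T\to Y$. Say that $Y$ is the product of $a$ planes, $b$ circles, $c$ constant lines and $s$ alternating lines, so that $b,c,s\in\{0,1\}$ and $2a+b+c+s=d+1$. Put $n=a+c$. If $n=0$, then $b=s=d=1$, and we take $X(\theta)=(0,e^{ik\theta})$ with $\chi_k$ the character of the circle.

If $n\ge1$, take an immersion $\rho:(\R/2\pi\Z)^{n-1}\to(0,\infty)^n$ with a unit normal field $\nu$. It exists by induction: for $n=1$ it is a point, and for small $\delta>0$ the tube $(\rho+\delta\cos t\,\nu,\ 1+\delta\sin t)$, with normal $(\cos t\,\nu,\sin t)$, raises $n$ by one. If $s=1$, introduce one more angle $t$ and replace $\rho$ by the figure-eight tube
$$(\rho+\delta\sin2t\,\nu,\ \delta\sin t)\in(0,\infty)^n\times\R.$$
For small $\delta$ this is an immersion, since $\cos2t$ and $\cos t$ never vanish together. Use the first $a$ coordinates as the moduli in the $a$ planes, the next $c$ on the constant line, and the last $s$ on the alternating line. Give each of the planes and circles an argument of its own. We obtain an immersion into $Y$ depending on $(n-1)+s+a+b=d$ angles.

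Now substitute a linear function $k\cdot\theta$ for each angle. For the $n-1$ original angles of $\rho$ let $\chi_k$ be trivial, for the angle of the figure eight let it be the alternating character, and for each argument let it be the character of its plane. A coset of a lattice of full rank is not contained in a proper subspace, so these $d$ wave vectors can be chosen linearly independent. The result is an immersion of $T$, equivariant by the choice of characters. This proves the claim.

\paragraph{Making it isometric.}
A map is {\em strictly short} if its derivative shortens every nonzero tangent vector. We need the following result \cite{Nash,Kui}; for Riemannian targets see \cite[\S2.4.9]{Gr}.

\begin{theorem}\label{NK} {\bf (Nash--Kuiper)}
A smooth strictly short embedding of a closed Riemannian manifold into a Riemannian manifold of larger dimension is a uniform limit of $C^1$ isometric immersions.
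\end{theorem}

Choose $\epsilon$ so small that $\epsilon X:T\to\epsilon Y$ is strictly short. Let $\cN$ consist of the vectors of length less than $r$ in the normal bundle of this immersion. For small $r$, the exponential map $\cN\to\epsilon Y$ is an equivariant local diffeomorphism, and we give $\cN$ the pulled-back metric. The group $G$ acts on $\cN$ by isometries, and freely, since it acts freely on $T$. So $\cN/G$ is a Riemannian manifold of dimension $d+1$, in which the zero section is a strictly short embedding of the flat torus $T/G$.

By Theorem \ref{NK} there is a $C^1$ isometric immersion $T/G\to\cN/G$ close enough to the zero section to be homotopic to it. Lift the homotopy, starting from the zero section $T\to\cN$. By uniqueness of lifts it stays equivariant. Composing its end with the exponential map, we obtain an equivariant $C^1$ map $\Phi:T\to\epsilon Y$ whose Jacobian $U(\theta)$ has orthonormal columns. Also $|\Phi|\le\epsilon\max|X|+r$, which is as small as we wish.

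Finally, write $M=M_q(\lambda_2,\dots,\lambda_{d+1})$ and set
\begin{equation}\label{opt}
F=\alpha\,C^{q/2}\Phi,\qquad \alpha^{-2}=\lambda_2^q+\dots+\lambda_{d+1}^q=dM^q.
\end{equation}
This map is equivariant, because $C$ commutes with the shifts. Apply Theorem \ref{inter} inside the tangent space of $\epsilon Y$ at $\Phi(\theta)$. There the $d$ largest eigenvalues of $C^q$ are $\lambda_2^q,\dots,\lambda_{d+1}^q$, so the power $\alpha^2\tr U^TC^qU$ is at most one. The $d$ smallest eigenvalues of $C^{q-1}$ are $\lambda_2^{q-1},\dots,\lambda_{d+1}^{q-1}$, and $I=\alpha^2U^TC^{q-1}U$, so
$$M_p(I)\ge\alpha^2M_p(\lambda_2^{q-1},\dots,\lambda_{d+1}^{q-1})=\alpha^2M^{q-1}=\frac1{dM}.$$
Here we used $p(q-1)=q$; the cases $p=0,-\infty$ are immediate. Adding a constant to $f$ does not change $J$. We have proved:

\begin{theorem}\label{main}
Let $d\ge1$ and $-\infty\le p\le0$. Every tuning curve obeying the power constraint satisfies (\ref{upper}). If $(*)$ holds, then
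$$\max_f\sigma_p(f)=\frac1{d\,M_q(\lambda_2,\dots,\lambda_{d+1})},$$
and for every $R>0$ the maximum is attained by a tuning curve with $0\le f\le R$.
\end{theorem}

By $C^1$ approximation and rescaling, trigonometric polynomials come arbitrarily close to the maximum. For $d=1$ the value is $1/\lambda_2$. It agrees with \cite{P} when the smallest eigenvalue is double, as it is taken to be there, and it also covers the case in which that eigenvalue is simple.

\section{Two and Three Dimensions}
How well do sinusoids perform against this optimum? Call
$$f(\theta)=c+\sum_{j=1}^na_j\cos(k_j\cdot\theta+\phi_j),\qquad a_j\ne0,$$
a {\em resolved} sum of sinusoids if the $2n$ characters $\chi_{\pm k_j}$ are distinct, that is, if the population can tell the waves apart. The $j$th wave then traces a circle of radius $|a_j|\sqrt{N/2}$ in a plane of its own. Define the {\em weights} $w_k=N|\hat f(k)|^2/\mu(k)$, where $\hat f(k)$ is the Fourier coefficient. For a resolved sum we have, at every $\theta$ and for every $x\in\R^d$,
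\begin{equation}\label{res}
\begin{gathered}
I=\sum_kw_k\,kk^T,\qquad \tr J^TJ=\sum_k\mu(k)w_k|k|^2,\\
|C^{-1/2}\partial_x^2F|^2=\sum_kw_k(k\cdot x)^4,
\end{gathered}
\end{equation}
where $\partial_x$ is the derivative along $x$.

Consider first the separable setting of \cite{P}: the square torus, $G\cong(\Z/m)^2$, and $C=B\otimes B$, where the circulant $B$ has its smallest eigenvalue $\beta$ at a frequency $0<K<m/2$. Let $\beta_0$ be its eigenvalue at frequency zero. By Theorem \ref{main} the optimum is $1/(2\beta^2)$. The product $(1+\cos K\theta_1)(1+\cos K\theta_2)$ of two nonnegative sinusoids is a resolved sum, with a scalar Fisher matrix. It puts one third of its power in modes with eigenvalue $\beta^2$, and the rest in modes with eigenvalue $\beta\beta_0$. At unit power it therefore achieves the fraction $\frac13+\frac23\beta/\beta_0$ of the optimum. Joint optimization gains up to a factor of three over this product.

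Suppose next, in any dimension, that the $d$ quietest modes are planes, with eigenvalues $\mu_1\le\dots\le\mu_d$. Apply (\ref{holder}) to the matrix $A$ with rows $\sqrt{2w_{k_j}}\,k_j^T$ and to $B=\mathrm{diag}(\mu(k_j))$. It shows that resolved sums obeying the power constraint have
$$\sigma_p\le\frac1{d\,M_q(\mu_1,\dots,\mu_d)}.$$
This value is their supremum: take one wave in each of these planes, with directions tending to the coordinate axes and $w_{k_j}|k_j|^2$ proportional to $\mu_j^{q-1}$. On the other hand, $(\lambda_2,\dots,\lambda_{d+1})=(\mu_1,\mu_2,\mu_2,\mu_3,\mu_3,\dots)$. Comparing the two lists, {\em resolved sums of sinusoids come arbitrarily close to the optimum for $d\le2$, but for $d\ge3$ they do so if and only if $\mu_2=\dots=\mu_d$.}

For $d=3$ and $p=-\infty$ the two values are $1/(\mu_1+\mu_2+\mu_3)$ and $1/(\mu_1+2\mu_2)$, whose ratio is unbounded. The better codes can be written down. Take $k_1,k_2$ in the first two planes and $k_3$ with trivial character, and let
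$$\Phi(\theta)=\left(\Big(\frac1{|k_1|}+\frac{\cos k_3\cdot\theta}{|k_3|}\Big)e^{ik_1\cdot\theta},\ \Big(\frac1{|k_2|}+\frac{\sin k_3\cdot\theta}{|k_3|}\Big)e^{ik_2\cdot\theta}\right).$$
As the three directions tend to the axes and $|k_3|/(|k_1|+|k_2|)\to\infty$, the matrix $U^TU$ tends uniformly to $\Id$, and (\ref{opt}) approaches the optimum. The third coordinate of position is carried by the amplitudes of two gratings.

Some condition like $(*)$ is needed. Let $d=2$, $G=\frac12\Lambda/\Lambda$, and $C=\Id+\mathbf{1}\mathbf{1}^T$. The three alternating lines have eigenvalue $1$, and the constant line has eigenvalue $5$. The alternating components of the two partial derivatives of $F$ are sections of a rank three bundle over the torus $T/G$. Its total Stiefel--Whitney class is $(1+x)(1+y)(1+x+y)=1+xy\ne1$, where $x,y$ is a basis of $H^1(T/G;\Z/2)$. The two sections are therefore dependent at some point \cite{MS}. There $Je$ lies in the constant line for some unit vector $e$. With $e'$ a unit vector orthogonal to $e$, we get $1\ge|Je|^2+|Je'|^2\ge(5+1)\sigma_{-\infty}$, while the right side of (\ref{upper}) is $1/2$.

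\section{Reading out the displacement}
The codes above may oscillate very rapidly, and then their sensitivity is of use only for very short steps. The readout in \cite{P} rests on the approximation $F(\theta+h)-F(\theta)\approx J(\theta)h$, so it is natural to ask that this approximation be good. For a nonconstant $C^2$ tuning curve define the {\em curvature}
$$\kappa=\max_{\theta,\ |e|=1}|C^{-1/2}\partial_e^2F(\theta)|.$$
By Taylor's formula, $\kappa$ is the least constant for which the error of the approximation, in units of the noise, always satisfies
$$\big|C^{-1/2}\big(F(\theta+h)-F(\theta)-J(\theta)h\big)\big|\le\kappa|h|^2/2.$$

We now let the lattice vary as well, and seek the largest sensitivity for a given curvature and a given volume $V$ of the torus. Equivalently, we maximize the {\em efficiency}
$$\eta_p(f)=\frac{4\pi^2\,\sigma_p(f)}{\kappa^2V^{2/d}},$$
which is unchanged by rescaling either the firing rates or space. Condition $(*)$ plays no role in this section.

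We need the classical determination of the densest lattices; see \cite{CS}, and \cite{Vet} for uniqueness. Hermite's constant $\gamma_d$ is the maximum, over all lattices in $\R^d$, of the squared length of a shortest nonzero vector divided by the $(2/d)$th power of the covolume.

\begin{theorem}\label{herm} {\bf (Lagrange, Gauss, Korkine--Zolotareff, Blichfeldt, Vetchinkin)}
For $d=1,\dots,8$ the maximum $\gamma_d$ is attained, up to similarity, only by the root lattice $L_d=A_1,A_2,D_3,D_4,D_5,E_6,E_7,E_8$, respectively.
\end{theorem}

Here $A_2$ is the triangular lattice, with $\gamma_2=2/\sqrt3$, and $D_3$ is the face-centered cubic lattice, with $\gamma_3=2^{1/3}$.

\paragraph{The upper bound.}
We may assume $\sigma_p(f)>0$. Let $H=C^{-1/2}F$, so that $\hat H(k)=\hat f(k)\mu(k)^{-1/2}\chi_k$ and $|\hat H(k)|^2=w_k$. Let $\bar I$ be the average of $I(\theta)$ over $T$, and $Q(x)$ the average of $|\partial_x^2H|^2$. By Parseval's identity, for any $C^2$ tuning curve,
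$$\bar I=\sum_kw_k\,kk^T,\qquad Q(x)=\sum_kw_k(k\cdot x)^4\le\kappa^2|x|^4.$$
For a nonzero $v\in\Lambda$ each $k\cdot v$ is a multiple of $2\pi$, so $4\pi^2(k\cdot v)^2\le(k\cdot v)^4$. (This is Wirtinger's inequality along the closed straight paths of the torus.) Together with the Cauchy--Schwarz inequality it gives
\begin{equation}\label{chain}
4\pi^2\,v^T\bar Iv\ \le\ Q(v)\ \le\ \kappa^2|v|^4\ \le\ \kappa^2\,(v^T\bar Iv)(v^T\bar I^{-1}v).
\end{equation}
Hence every nonzero vector of the lattice $\Lambda'=\bar I^{-1/2}\Lambda$ has squared length at least $4\pi^2/\kappa^2$. Its covolume is $V(\det\bar I)^{-1/2}$, and so
\begin{equation}\label{det}
4\pi^2/\kappa^2\le\gamma_dV^{2/d}(\det\bar I)^{-1/d}.
\end{equation}
Since $M_p\le M_0$, and $\det^{1/d}$ is concave on positive definite matrices, $\sigma_p(f)\le(\det\bar I)^{1/d}$. Therefore $\eta_p(f)\le\gamma_d$.

\paragraph{What equality forces.}
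Let $d\le8$ and $\eta_p(f)=\gamma_d$. Then (\ref{det}) is an equality, so $\Lambda'$ is similar to $L_d$, and its shortest vectors have squared length $4\pi^2/\kappa^2$. If $v'=\bar I^{-1/2}v$ is one of them, all of (\ref{chain}) is an equality. Equality in the last step makes $v$, and hence $v'$, an eigenvector of $\bar I$. Two eigenvectors that are not orthogonal have the same eigenvalue. The shortest vectors of $L_d$ form an irreducible root system: they span $\R^d$ and cannot be split into two mutually orthogonal sets. So $\bar I$ is scalar, and $\Lambda$ itself is similar to $L_d$.

Equality in the first step of (\ref{chain}) now shows that every nonzero $k$ with $w_k>0$ belongs to the finite set
$$\cK=\{k\ne0:\ k\cdot v\in\{0,\pm2\pi\}\hbox{ for all shortest vectors }v\hbox{ of }\Lambda\}.$$
Up to scale, these are the minuscule weights of the root system. Equality in the middle step shows that $Q(x)/|x|^4$ reaches its maximum, $\kappa^2$, at the shortest vectors.

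\paragraph{Attaining the bound.}
Let $\Lambda=L_d$ with $d\le7$, scaled so that the shortest vectors, the roots, have $|v|^2=2$. The dual lattice is strictly larger than $\Lambda$. A shortest element $\xi$ of a nontrivial coset has $|\xi\pm v|\ge|\xi|$, and hence $|\xi\cdot v|\le1$, for all roots $v$. Thus $2\pi\xi\in\cK$, and $\cK$ is nonempty.

Take any population that {\em resolves} $\cK$, meaning that the characters $\chi_k$, $k\in\cK$, are distinct. For instance, $G=\frac1m\Lambda/\Lambda$ does so for every $m\ge3$, because $|(k-k')\cdot v|<2\pi m$ for $k,k'\in\cK$ and all roots $v$. Whatever $C$ is, we can choose the amplitudes to give any positive weights $w_k=w_{-k}$ on $\cK$. Suppose that the weights make both forms isotropic:
\begin{equation}\label{design}
\sum_{k\in\cK}w_k(k\cdot x)^2=s|x|^2,\qquad\sum_{k\in\cK}w_k(k\cdot x)^4=t|x|^4.
\end{equation}
Then $\sigma_p=s$ and $\kappa^2=t$ by (\ref{res}). Evaluating (\ref{design}) at a root gives $t|v|^4=4\pi^2s|v|^2$, so
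\begin{equation}\label{value}
\eta_p=|v|^2/V^{2/d},
\end{equation}
which is $\gamma_d$. It remains to find the weights.

For $d=1,2,6,7$ take them all equal. Both sums in (\ref{design}) are then invariant under the Weyl group. Its ring of invariants has generators of degrees $(2)$, $(2,3)$, $(2,5,6,8,9,12)$ and $(2,6,8,10,12,14,18)$, respectively \cite{Hum}. So the only invariants of degrees two and four are the multiples of $|x|^2$ and $|x|^4$.

For $d=3,4,5$ the lattice is $D_d=\{v\in\Z^d:\sum v_i\hbox{ is even}\}$, and $\cK/2\pi$ consists of the axis vectors $\pm e_i$ and the diagonal vectors $(\pm\frac12,\dots,\pm\frac12)$. Give the former weight $\frac12$ and the latter weight $8/2^d$. Apart from powers of $2\pi$, the two sums are
$$|x|^2+2|x|^2=3|x|^2,\qquad\sum x_i^4+\tfrac12\Big(3|x|^4-2\sum x_i^4\Big)=\tfrac32|x|^4,$$
as required.

\paragraph{The optimal tuning curves.}
Let $f$ be any tuning curve with $\eta_p(f)=\gamma_d$. For $d=2$ we have $\cK=\{\pm k_1,\pm k_2,\pm k_3\}$, where $k_1,k_2,k_3$ are shortest wave vectors at $120^\circ$ to each other. The three matrices $k_jk_j^T$ are linearly independent and $\bar I$ is scalar, so the weights are equal.

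The sum must also be resolved. Indeed, $Q$ is isotropic, so $Q(e)=\kappa^2$ for every unit vector $e$. The function $|\partial_e^2H|^2$ is at most $\kappa^2$ and has mean $\kappa^2$, so it is constant. Let $k\ne k'$ be in $\cK$. Since $\cK$ lies on a circle, the only pairs in it with difference $k-k'$ are $(k,k')$ and $(-k',-k)$, which may coincide. As $H$ is real, each contributes $(k\cdot e)^2(k'\cdot e)^2\langle\hat H(k),\hat H(k')\rangle$ to the Fourier coefficient of $|\partial_e^2H|^2$ at $k-k'$. So this inner product vanishes, which means that $\chi_k\ne\chi_{k'}$. In particular none of the six characters is trivial, and $N\ge7$. Seven neurons suffice: let $G$ be generated by the point $g$ with $k_1\cdot g=2\pi/7$ and $k_2\cdot g=4\pi/7$.

For $d=3$, the vanishing of the off-diagonal entries of $\bar I$ makes the weights of the four diagonal waves equal. Equality of the diagonal entries then does the same for the three axis waves. Thus $Q(x)=t|x|^4+t'\sum x_i^4$ for some $t,t'$. On the unit sphere $\sum x_i^4$ ranges over $[\frac13,1]$, and it equals $\frac12$ in the direction of a root. Since $Q$ is largest there, $t'=0$. This fixes the ratio of the weights at the value used above.

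\paragraph{Dimension eight.}
On $E_8$ we have $V=1$, and $|k|^2\ge8\pi^2$ for all nonzero wave vectors. We average $Q$ over the unit sphere, as is done with normal curvatures in \cite{Pet}. The mean of $(k\cdot e)^4$ is $3|k|^4/80$, so
$$\kappa^2\ge\frac3{80}\sum_kw_k|k|^4\ge\frac{3\pi^2}{10}\tr\bar I\ge\frac{12\pi^2}5\,\sigma_p,$$
that is, $\eta_p\le5/3$. But the weights given for $D_d$ work equally well for $d=8$, where $V=2$ and (\ref{value}) gives $\eta_p=2^{3/4}>5/3$.

We collect what has been proved.

\begin{theorem}\label{grid}
Let $-\infty\le p\le0$. For every lattice in $\R^d$, every population, every covariance $C$ and every nonconstant $C^2$ tuning curve, $\eta_p(f)\le\gamma_d$.
\begin{enumerate}
\item For $d\le7$, equality requires $\Lambda$ to be similar to $L_d$. On that lattice it is attained, for every $C$, by every population that resolves $\cK$.
\item For $d=2$, equality holds if and only if $\Lambda$ is triangular, the population resolves $\cK$, and
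$$f(\theta)=c+a\sum_{j=1}^3\sqrt{\mu(k_j)}\,\cos(k_j\cdot\theta+\phi_j),\qquad a>0,$$
where $k_1,k_2,k_3$ are shortest wave vectors at $120^\circ$. The smallest such population has seven neurons.
\item For $d=3$, equality requires the face-centered cubic lattice and, apart from a constant, exactly seven sinusoids: three of equal weight along the axes of the cube, and four of twice that weight along its diagonals.
\item For $d=8$, some tuning curve on $D_8$ is more efficient than every tuning curve on $E_8$.
\end{enumerate}
\end{theorem}

The two optimization problems are compatible. If the waves in $\cK$ lie in the quietest eigenspace, as they do for independent or uniformly positively correlated neurons, then by (\ref{res}) the codes constructed here have power $d\lambda_1\sigma_p$. At unit power they attain the optimum of Theorem \ref{main} as well. Among all planar codes that attain it for such noise, on tori of a given area, the triangular ones are exactly those of least curvature.

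\section{Discussion}
Is the triangular grid a consequence of measuring displacements well? Under a power constraint alone it is not: by Theorem \ref{main}, tori of all shapes reach the same sensitivity when they carry the same group of shifts and the same noise, subject to $(*)$. It does follow once the response must stay nearly linear over a step of finite length. The proofs of the bound $\eta_p\le\gamma_d$ and of the optimal lattice use only the Fourier series of $H$, so they apply even if the tuning curves are not shifts of one another.

The criterion determines the lattice of periods, the waves and their relative amplitudes, but not their phases. In the plane, two phases amount to a translation, and the sum $\phi_1+\phi_2+\phi_3$ remains free. When it is zero the peaks form a single triangular lattice. Turning this pattern upside down gives a honeycomb of peaks, with the same periods and the same efficiency, and no criterion based on additive Gaussian noise and derivatives alone can tell the two apart. A cost on firing rates, of the kind considered in \cite{Dor,Sor}, is one way to break this symmetry.

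Our results concern one periodic module, with noise that does not depend on position, and they compare lattices at equal volume per period. Within this model two questions remain. What replaces the formula of Theorem \ref{main} when several alternating modes are quiet? And which lattice is the most efficient in dimension eight, where the answer is no longer the densest one?

\end{document}
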